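# The Price of a Convex Loss in Linear Regression with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well regression coefficients can be estimated from Gaussian features with missing entries by minimizing a sum of convex per-sample losses. The RIGID estimator of Aghasi, Feizollahi and Ghadimi has this form. Our benchmark is optimally weighted least squares, whose risk is attained by two successive fits. When the signal-to-noise ratio is at most $S$, RIGID can lose a factor of order $S$ against this benchmark, even with a separate data-dependent radius for each missing pattern. Least absolute deviations after imputation never loses more than a factor of order $\sqrt S$.

Our main result is that no convex loss improves on this exponent. On one explicit design, every convex loss loses a factor $\sqrt S$ up to logarithms, and this factor is exponential in the dimension. The loss need not be smooth or a function of the residual. It may depend arbitrarily on the missing pattern, the covariance, the noise level and the sample size.

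## 1 Introduction

Incomplete records are common in regression. The simplest case in Rubin's classification [1] is that of entries missing completely at random. Even then, the samples differ in quality. A sample that lacks only irrelevant features is nearly as good as a complete one, whereas a sample that lacks an important feature is noisy. Which samples are the good ones depends on the unknown coefficients.

A standard approach imputes conditional means and then fits a linear model [2]. Weighting the imputed samples by their estimated precision goes back to Dagenais [3] (see the review [4]). Risebrow and Berrett [5] recently proved finite-sample bounds and minimax optimality results for such estimators. These methods estimate their weights in a preliminary stage. The likelihood needs no such stage, but it is not convex.

Aghasi, Feizollahi and Ghadimi [6] proposed a one-stage alternative, RIGID, which minimizes the worst squared error over an uncertainty set for the missing entries. They showed that its per-sample loss is convex. They left its estimation error and worst-case risk open, and suggested using a different radius for each pattern. We ask how much can be gained from that change, or from any other change that keeps the loss convex.

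Limits of convex estimation are known for restricted classes of losses. Feng, Kao, Xu and Samworth [7] find the most efficient convex function of the residual, and Celentano and Montanari [8] prove barriers for the squared loss with convex penalties. Closest to our work, Compton and Schramm [9, Theorem 4.6] show that no convex function of the residual achieves exact recovery from a sufficiently small fraction $\alpha$ of noiseless samples. Their threshold, like the guarantee for the Huber loss in [10], scales with $\alpha^2$ rather than $\alpha$. Our example uses the same effect. However, a loss like RIGID's sees both the pattern and the candidate coefficients, so it can compute the noise level of each sample. Arguments about functions of the residual do not cover it. A different efficiency gap, caused by a shortage of consistent losses in semiparametric models, is studied in [11].

Our contribution has three parts. First, we determine the worst-case inefficiency of RIGID up to constants, and show that pattern-dependent radii do not change its order. Second, we show that a simpler convex loss reduces it from $S$ to $\sqrt S$. Third, and mainly, we prove a lower bound for all convex losses that matches $\sqrt S$ up to logarithms. We know of no earlier efficiency bound for this unrestricted class in regression with missing data.

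Section 2 states the problem. Section 3 treats RIGID, Section 4 gives the improved loss, and Section 5 gives the lower bound. Section 6 concludes. The proofs are in the Appendix.

**Notation.** We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $e_l$ for the standard basis vectors. For $D\subseteq[p]$, the vector $v_D$ agrees with $v$ on $D$ and is zero elsewhere. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem Statement

Let $y=x^\top\beta+\epsilon$ with $\beta\in\mathbb R^p$. We use the assumptions of [6, Section 4], together with identifiability:

- **A.1** The noise $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$.
- **A.2** The features satisfy $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.
- **A.3** The missing set $\mathcal M$ is independent of $(x,\epsilon)$ and equals $\mathcal M_j$ with probability $\pi_j>0$, for $j\in[M]$. Every feature is observed in some pattern.

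The *design* consists of $\Sigma$, $\sigma$ and the law of $\mathcal M$, and is known. Let $\hat x$ be the conditional mean of $x$ given its observed entries. The data are $n$ independent copies of $z=(\mathcal M,\hat x,y)$, whose law is denoted by $P_\beta$.

Let $\bar\Sigma_j$ be the $p\times p$ conditional covariance of $x$ under pattern $j$, and let $Q_j=\Sigma-\bar\Sigma_j$. Under that pattern,

$$\hat x\sim\mathcal N(0,Q_j),\qquad y=\hat x^\top\beta+\sigma_j\eta,\qquad \sigma_j^2=\sigma_j^2(\beta)=\sigma^2+\|\beta\|^2_{\bar\Sigma_j},\tag{1}$$

where $\eta\sim\mathcal N(0,1)$ is independent of $\hat x$. We have $Q_jv=0$ exactly when $\Sigma v$ vanishes outside $\mathcal M_j$, so A.3 gives $\sum_jQ_j\succ0$.

A *convex-loss estimator* is

$$\hat\beta_n\in\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\ \sum_{i=1}^n\ell_n(\beta;z_i),\tag{2}$$

where $\ell_n$ is real-valued, measurable in $z$ and convex in $\beta$. The loss may depend on $n$, the design and any bound on the signal, but is fixed before the data are seen. This covers convex penalties, pattern weights, and any imputation computed from the sample's own entries. The minimizer farthest from the truth is charged, and the error is infinite if there is no minimizer. Some such convention is needed, since every estimator minimizes the zero loss.

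We use the local asymptotic risk

$$R(\beta)=\sup_{h\in\mathbb R^p}\ \sup_{K>0}\ \limsup_{n\to\infty}\ \mathbb E_{\beta_n}\min\{K,\ n\|\hat\beta_n-\beta_n\|_\Sigma^2\},\qquad\beta_n=\beta+h/\sqrt n .$$

Truncating at $K$ prevents rare large errors from driving the lower bounds. The benchmark is

$$R^*(\beta)=\operatorname{trace}\big(\Sigma J(\beta)^{-1}\big),\qquad J(\beta)=\sum_j\pi_jQ_j/\sigma_j^2(\beta).$$

The *price* of a sequence of estimators at signal-to-noise ratio $S>0$ is

$$\operatorname{Price}(S)=\sup\big\{R(\beta)/R^*(\beta):\ \|\beta\|_\Sigma^2\le S\sigma^2\big\}.$$

**Proposition 1.** *Let $\tilde\beta$ be the least squares fit of $y$ on $\hat x$. Least squares with weights $1/\sigma_j^2(\tilde\beta)$ has $R=R^*$, and hence price $1$.*

*Proof.* This is classical. See Section 7.1. ∎

The Fisher information dominates $J(\beta)$, by (4) below. Our lower bounds therefore also hold relative to the Cramér–Rao bound.

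All of them use one family of designs. For $d\ge2$, the design $\mathcal D_d$ has $p=10d$, $\Sigma=I$, any $\sigma>0$, and $\mathcal M$ uniform over the $M=\binom p{d-1}$ sets of size $d-1$. Fewer than a tenth of the entries are missing.

## 3 Notes on the Worst-Case Risk of RIGID

With radius $\gamma_j\ge0$ for pattern $j$, the RIGID loss of a sample with that pattern is [6, Proposition 1]

$$\tfrac12\big(|y-\hat x^\top\beta|+\gamma_j\|\beta\|_{\bar\Sigma_j}\big)^2 .$$

**Theorem 1.**

*(a) On every design, RIGID with zero radii has $\operatorname{Price}(S)\le1+S/4$.*

*(b) On $\mathcal D_d$, RIGID has $\operatorname{Price}(S)\ge S/(130p)$, even if $\gamma_1,\dots,\gamma_M$ are arbitrary nonnegative functions of the data.*

*Proof.* See Section 7.2. ∎

Taking $d=2$ shows that the worst-case price has order $S$, however the radii are tuned. The reason is that positive radii shrink the fit, so they cannot help when least squares already underestimates the signal.

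## 4 An Improved Convex Loss

**Theorem 2.**

*(a) On every design, the loss $|y-\hat x^\top\beta|$ has $\operatorname{Price}(S)\le\frac\pi8\big(3+\sqrt{1+S}\big)$.*

*(b) If $\Sigma$ is diagonal, the loss equal to $\pi_j^{-1/2}|y-\hat x^\top\beta|$ on pattern $j$ has $\operatorname{Price}(S)\le\frac\pi2M$ for every $S$.*

*Proof.* See Section 7.3. ∎

The absolute loss in effect weights pattern $j$ by $1/\sigma_j$. The optimal weight is $1/\sigma_j^2$. The next section shows that this remaining gap cannot be closed.

## 5 The Lower Bound for All Convex Losses

**Theorem 3.** *Consider $\mathcal D_d$ with $d\ge10^4$, and let $S\ge2pM^2$.*

*(a) Every sequence of convex-loss estimators has $\operatorname{Price}(S)\ge cM/p^{15}$.*

*(b) There is an $n_0=n_0(d)$ such that, for every $n\ge n_0$ and every convex loss, some $\beta$ with $\|\beta\|^2\le S\sigma^2$ satisfies*

$$\mathbb E_\beta\|\hat\beta_n-\beta\|^2\ \ge\ \frac{cM}{p^{15}}\cdot\frac{R^*(\beta)}n .$$

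*(c) Consequently, for all sufficiently large $S$,*

$$\frac{c\sqrt S}{(\log S)^{16}}\ \le\ \sup_{\text{designs}}\ \inf_{\text{convex losses}}\operatorname{Price}(S)\ \le\ C\sqrt S ,\tag{3}$$

*and the lower bound is attained by a design of dimension $O(\log S)$.*

*Proof.* See Section 7.4. ∎

On $\mathcal D_d$ with $S=2pM^2$, the results give three distinct levels. Here $M\ge10^{d-1}$ is exponential in $p$.

| Method | Price at least | Price at most |
|---|---|---|
| Two successive least squares fits | $1$ | $1$ |
| Best convex loss | $cM/p^{15}$ | $\pi M/2$ |
| RIGID with the best radii | $M^2/65$ | $1+pM^2/2$ |

The idea of the proof, ignoring powers of $p$, is as follows. Let $\theta$ be a sign vector with $d$ coordinates set to zero. A fraction $\alpha\approx1/M$ of the samples miss only zero coordinates. These clean samples carry information $\alpha/\sigma^2$. To extract it, a loss must have much larger gradients on them than on the other samples.

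However, $\theta$ is the midpoint of two vertices of the cube, and at those vertices the same samples are ordinary. Convexity bounds their gradients at $\theta$ by their gradients at the vertices. Consistency at the vertices then bounds those gradients, on average, by the typical gradient at points like $\theta$. The usable information is therefore only $1+(\alpha/\sigma)^2$. At $\sigma=\alpha$, a factor $1/\alpha$ is lost.

## 6 Concluding Remarks

Within the class of convex losses, the worst-case price of RIGID can be reduced from $S$ to $\sqrt S$, and no further in the exponent. In particular, no fixed convex loss can replace the weight estimation stage of [3, 5].

We have not optimized the constants or the power of the logarithm in (3). The bound determines the exponent and is not meant for numerical use. Theorem 3 does not cover losses tuned on the same data, and by Proposition 1 it cannot. It also does not cover programs with auxiliary variables shared between samples. Whether such variables help, whether the logarithms can be removed, and what the exponent is for independently missing entries are left open.

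## 7 Appendix

### 7.1 Proof of Proposition 1

By (1), the score of a sample with pattern $j$ is

$$s_\beta=\frac{\eta}{\sigma_j}\,\hat x+\frac{\eta^2-1}{\sigma_j^2}\,\bar\Sigma_j\beta .\tag{4}$$

The two terms are uncorrelated, and the first has covariance $J(\beta)$.

We use the following result [12, Theorem 4]. Suppose a fixed convex loss has finite expectation and a subgradient $\psi$ that is square integrable near $\beta$. Suppose also that the expected loss is minimized at $\beta$, with Hessian $H\succ0$ there. Then every measurable choice of minimizers satisfies

$$\sqrt n(\hat\beta_n-\beta)=-H^{-1}n^{-1/2}\sum_i\psi(\beta;z_i)+o_P(1).$$

Put $B=\mathbb E\psi\psi^\top$. For pattern weights $w_j>0$, (1) gives

$$\begin{aligned}
\tfrac{w_j}2(y-\hat x^\top\beta)^2:&\quad H=\sum_j\pi_jw_jQ_j,&B&=\sum_j\pi_jw_j^2\sigma_j^2Q_j,\\
w_j|y-\hat x^\top\beta|:&\quad H=\sqrt{\tfrac2\pi}\sum_j\pi_jw_jQ_j/\sigma_j,&B&=\sum_j\pi_jw_j^2Q_j .
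\end{aligned}\tag{5}$$

In both cases (4) gives $\mathbb E\psi s_\beta^\top=-H$. By Le Cam's third lemma [13, Example 6.7], $\sqrt n(\hat\beta_n-\beta_n)$ converges under $P_{\beta_n}$ to $\mathcal N(0,V)$, where $V=H^{-1}BH^{-1}$. Hence $R=\operatorname{trace}(\Sigma V)$.

For least squares with $w_j=\sigma_j^{-2}$, we get $V=J^{-1}$. The finitely many estimated weights converge in probability to these values. The explicit least squares formula shows that using them changes $\sqrt n(\hat\beta_n-\beta)$ by $o_P(1)$. ∎

### 7.2 Proof of Theorem 1

We need a matrix Kantorovich inequality (see [14]). Let $A_j\succeq0$ and $0<a\le t_j\le b$. Put $T_r=\sum_jt_j^rA_j$, and assume $T_0\succ0$. Then

$$T_1^{-1}T_2T_1^{-1}\preceq\frac{(a+b)^2}{4ab}\,T_0^{-1}.\tag{6}$$

Indeed, $T_2\preceq(a+b)T_1-abT_0\preceq\frac{(a+b)^2}{4ab}T_1T_0^{-1}T_1$. The first step uses $(t_j-a)(t_j-b)\le0$. The second expands $(T_1-mT_0)T_0^{-1}(T_1-mT_0)\succeq0$ with $m=2ab/(a+b)$.

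**Part (a).** Apply (5) and (6) with $A_j=\pi_jQ_j/\sigma_j^2$ and $t_j=\sigma_j^2\in[\sigma^2,(1+S)\sigma^2]$. The price is at most $(2+S)^2/(4+4S)\le1+S/4$.

**Part (b).** Take $\beta=\tau(e_1+e_2)$ with $2\tau^2=S\sigma^2$, and take $h=0$. For each $l$, the features $1,2,l$ are all observed with probability at least $0.7$. Since $J$ is diagonal, $R^*(\beta)\le p\sigma^2/0.7$.

Let $\hat\beta$ be a minimizer. Put $m_i=\hat x_i^\top\hat\beta$, $r_i=y_i-m_i$ and $\rho_j=\gamma_j\|\hat\beta\|_{\bar\Sigma_j}$. Let $I_j$ index the samples with pattern $j$, and let $\delta_i$ be the left derivative of $t\mapsto|y_i-tm_i|$ at $t=1$. Along the ray $t\hat\beta$, the objective has nonpositive left derivative at $t=1$. Since $|r_i|\delta_i=-r_im_i$,

$$0\ge\sum_j\sum_{i\in I_j}(|r_i|+\rho_j)(\delta_i+\rho_j)\ge-\sum_ir_im_i+\sum_j\rho_j\sum_{i\in I_j}(|r_i|+\delta_i).\tag{7}$$

By convexity, $|r_i|+\delta_i\ge G(\hat\beta;z_i)$, where

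$$G(\beta';z)=|y-\hat x^\top\beta'|+S\big(|y-\hat x^\top\beta'|-|y-(1-S^{-1})\hat x^\top\beta'|\big).$$

Given pattern $j$, the mean of $G(\beta;z)$ is

$$\sqrt{2/\pi}\,\Big[\sigma_j-S\Big(\sqrt{\sigma_j^2+\|\beta\|_{Q_j}^2/S^2}-\sigma_j\Big)\Big]\ge\sqrt{2/\pi}\ \sigma_j/2>0 .$$

Also, $G$ is Lipschitz in $\beta'$ with an integrable constant. Fix $K$ and put $\Delta=\sqrt n(\hat\beta-\beta)$. On $\{\|\Delta\|^2\le K\}$, apart from an event of vanishing probability, all the inner sums on the right of (7) are therefore positive. Then $\sum_ir_im_i\ge0$, whatever the radii.

Let $W_n=n^{-1/2}\sum_i(y_i-\hat x_i^\top\beta)\,\hat x_i^\top\beta$. On the same event,

$$0\le n^{-1/2}\sum_ir_im_i=W_n-\Big(1-\frac{d-1}p\Big)\beta^\top\Delta+o_P(1).$$

It follows that $\min\{K,\|\Delta\|^2\}\ge\min\{K,(W_n)_-^2/\|\beta\|^2\}-o_P(1)$, where $(\cdot)_-$ is the negative part. The variable $W_n$ is asymptotically centered normal, with variance at least $\tau^4\,\mathbb P(|\mathcal M\cap\{1,2\}|=1)\ge0.09\,\tau^4$. Letting $K\to\infty$ gives $R(\beta)\ge0.09\,S\sigma^2/8$, and so $R/R^*\ge S/(130p)$. ∎

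### 7.3 Proof of Theorem 2

**Part (a).** Take $A_j=\pi_jQ_j/\sigma_j^2$ and $t_j=\sigma_j\in[\sigma,k\sigma]$, where $k=\sqrt{1+S}$. By (5), $V=\frac\pi2T_1^{-1}T_2T_1^{-1}$. By (6), the price is at most $\frac\pi8(k+2+1/k)\le\frac\pi8(3+k)$.

**Part (b).** All the matrices are diagonal. With sums taken over the patterns that observe feature $l$,

$$V_{ll}\le\frac{\pi M}{2\Sigma_{ll}\big(\sum_j\sqrt{\pi_j}/\sigma_j\big)^2}\le\frac{\pi M}{2\Sigma_{ll}\sum_j\pi_j/\sigma_j^2}=\frac{\pi M}{2J_{ll}}.\qquad∎$$

### 7.4 Proof of Theorem 3

The proof rests on three lemmas, which are proved in Sections 7.4.1–7.4.3.

Rescaling $y$ and $\beta$ preserves convexity and the price, so we take $\sigma=1/M$. Since $\Sigma=I$, the vector $\hat x$ is zero on $\mathcal M$. We write it simply as $x$. Let $\mu$ be the law of $(\mathcal M,x)$ times Lebesgue measure in $y$. The $\mu$-density $f_\beta$ of $P_\beta$ is the normal density in $y$ with mean $x^\top\beta$ and variance $\sigma^2+\|\beta_{\mathcal M}\|^2$.

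**The test points.** Let $v$ range over $\{\pm1\}^p$, let $\xi$ range over $\{\pm e_1,\dots,\pm e_p\}$, and let $D$ range over the $d$-subsets of $[p]$. Given $D$, let $\zeta$ range over the vectors that vanish on $D$ and have all other coordinates in

$$\Gamma=\{i\sigma/(2p):\ i=-M,\dots,M\}.$$

We write $\operatorname{Av}$ for uniform averages over these finite sets. Note that $\operatorname{Av}\zeta=0$, $\|\zeta\|_1\le\frac12$ and $\|\zeta\|\le1/(2\sqrt p)$. The *outer* and *inner* points are

$$u=v+\xi,\qquad\theta=v-v_D+\zeta .$$

Together they form a finite set $\Theta$ inside the open ball $\|\beta\|^2<2p\le S\sigma^2$.

At an inner point, each pattern $\mathcal M\subset D$ has residual variance $\sigma^2$. Every feature is observed in one of these $d$ patterns. Hence $J(\theta)\succeq I/(M\sigma^2)=MI$, and

$$R^*(\theta)\le p/M.\tag{8}$$

**The lemmas.** The first lemma extracts an estimating function from an arbitrary sequence of losses. It assumes no moments and no smoothness. Let $\psi_n(\beta;z)$ be the subgradient of least norm of $\ell_n(\cdot;z)$ at $\beta$.

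**Lemma 1.** *Suppose $R(\beta)<\infty$. For large $n$ there are scales $t_n>0$ such that the event $E_n=\{\|\psi_n(\beta;z)\|\le\sqrt n\,t_n\}$ and the function $\phi_n=1_{E_n}\psi_n(\beta;\cdot)/t_n$ satisfy $P_\beta(E_n^c)\le1/n$ and $\mathbb E_\beta\|\phi_n\|^2\le1$. Every weak subsequential limit $\phi$ of $\phi_n$ in $L^2(P_\beta)$ satisfies, for all $r>\sqrt{R(\beta)}$,*

$$\mathbb E_\beta\phi=0,\qquad\sum_{l=1}^p\|\mathbb E_\beta[\phi\,s_{\beta,l}]\|\ge\frac c{r\sqrt p}.$$

An *unbiased monotone field* is a family of $\mathbb R^p$-valued functions $\psi(\beta)=\psi(\beta;\cdot)\in L^2(P_\beta)$, $\beta\in\Theta$, with $\mathbb E_\beta\psi(\beta)=0$ and

$$(\psi(\beta;z)-\psi(\beta';z))^\top(\beta-\beta')\ge0\quad\text{for all }\beta,\beta'\in\Theta\text{ and }\mu\text{-a.e. }z.\tag{9}$$

Define its average sensitivity and average noise at the inner points, and its average size at the outer points:

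$$\bar a=\operatorname*{Av}_{v,D,\zeta}\sum_l\|\mathbb E_\theta[\psi(\theta)s_{\theta,l}]\|,\qquad
\bar b=\operatorname*{Av}_{v,D,\zeta}\big(\mathbb E_\theta\|\psi(\theta)\|^2\big)^{1/2},\qquad
\Psi=\operatorname*{Av}_{v,\xi}\mathbb E_u\|\psi(u)\|_\infty .$$

**Lemma 2.** *Every unbiased monotone field satisfies $\Psi\le C\sqrt p\,\bar b$.*

**Lemma 3.** *Every unbiased monotone field satisfies $\bar a\le Cp^{3/2}\,\bar b+Cp^6\,\Psi$.*

**Part (a).** We may assume that $R$ is finite on $\Theta$. Apply Lemma 1 at each $\beta\in\Theta$. Pass to a subsequence along which, for every $\beta\in\Theta$,

$$\phi_{n,\beta}\to\phi_\beta\ \text{ weakly},\qquad\alpha_{n,\beta}:=t_{n,\beta}\big/\max_{\beta'\in\Theta}t_{n,\beta'}\to\alpha_\beta .$$

Set $\psi(\beta)=\alpha_\beta\phi_\beta$. This field is unbiased.

To check (9), fix a bounded measurable set $A$ of samples. On $A$, the densities $f_\beta$ are bounded above and away from zero. The function

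$$(\alpha_{n,\beta}\phi_{n,\beta}-\alpha_{n,\beta'}\phi_{n,\beta'})^\top(\beta-\beta')$$

is therefore bounded in $L^2(A,\mu)$. Subgradients are monotone, so it is nonnegative wherever neither truncation is active. The rest of $A$ has $\mu$-measure tending to zero. By Cauchy–Schwarz and weak convergence, the left side of (9) has nonnegative integral over $A$. Since $A$ is arbitrary, (9) follows.

Some $\alpha_\beta$ equals $1$, and every $\phi_\beta$ is nonzero by Lemma 1. So the field is not identically zero, and Lemma 2 forces $\bar b>0$.

Let $r^2$ exceed $R(\theta)$ at every inner point. Since $\mathbb E_\theta\|\psi(\theta)\|^2\le\alpha_\theta^2$, the three lemmas give

$$\frac{c\,\bar b}{r\sqrt p}\le\bar a\le Cp^{13/2}\,\bar b .$$

Thus $r\ge cp^{-7}$, so some inner point has $R(\theta)\ge cp^{-14}$. Together with (8), this proves (a).

**Part (b).** Let $c_1$ be the constant in (a), and take $S=2pM^2$. Suppose (b) fails with constant $c_1/2$ for infinitely many $n$. Along that subsequence, with the offending losses, continuity of $R^*$ gives $R\le(c_1/2)Mp^{-15}R^*$ on $\Theta$. The proof of (a) applies unchanged along a subsequence and uses only points of $\Theta$. This is a contradiction.

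**Part (c).** Choose the largest $d$ with $2pM^2\le S$. Increasing $d$ by one multiplies $M$ by at most a constant, so $M\ge c\sqrt{S/p}$. Also $p\le C\log S$, because $M\ge10^{d-1}$. Now apply (a) and Theorem 2(a). ∎

#### 7.4.1 Proof of Lemma 1

Write $\mathbb E=\mathbb E_\beta$ and $\psi_n=\psi_n(\beta;\cdot)$. For fixed $h$, define $\Lambda_n$ by $dP_{\beta_n}/dP_\beta=1+\Lambda_n/\sqrt n$. Given the pattern, the log likelihood ratio is a quadratic polynomial in a Gaussian vector, with coefficients $O(n^{-1/2})$. Dominated convergence gives $\Lambda_n\to h^\top s_\beta$ in $L^2(P_\beta)$. Consequently,

$$0\le\omega_n\le1\ \text{ and }\ n\mathbb E\omega_n\le1\quad\Longrightarrow\quad\sqrt n\,\mathbb E[\omega_n|\Lambda_n|]\to0,\tag{10}$$

because $\sqrt n\,\omega_n$ is bounded in $L^2$ and tends to zero in $L^1$.

*Step 1: the scale.* We claim that $nP_\beta(\psi_n\ne0)>1/2$ for all large $n$. Otherwise, along a subsequence, (10) shows that all $n$ subgradients vanish with $P_{\beta_n}$-probability at least $1/2-o(1)$. On that event $\beta$ is a minimizer. This gives $R(\beta)\ge\|h\|^2/2$ for every $h$, a contradiction.

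By continuity, we can therefore choose $t_n$ so that

$$X=\psi_n/(\sqrt n\,t_n)\quad\text{and}\quad\omega_n=\min\{1,\|X\|^2\}\quad\text{satisfy}\quad n\mathbb E\omega_n=\tfrac12 .$$

Put $\bar X=X1_{\{\|X\|\le1\}}=\phi_n/\sqrt n$. The stated bounds on $E_n$ and $\phi_n$ follow. From now on we work along a subsequence where $\phi_n\to\phi$ weakly. Put $H=\mathbb E\phi s_\beta^\top$ and $T_n=\sum_iX(z_i)$.

*Step 2: the effect of a local shift.* Let $F$ be bounded, with a bounded Lipschitz gradient. Uniformly in $w$,

$$F(w+X)=F(w)+\nabla F(w)^\top\bar X+O(\omega_n).$$

Multiply by $\Lambda_n/\sqrt n$, which has mean zero, and use (10). Uniformly in $w$,

$$\mathbb E_{\beta_n}F(w+X)-\mathbb EF(w+X)=n^{-1}\nabla F(w)^\top Hh+o(1/n).$$

Changing the law of one sample at a time, as in Lindeberg's method, yields

$$\limsup_n|\mathbb E_{\beta_n}F(T_n)-\mathbb EF(T_n)|\le\|Hh\|\,\sup\|\nabla F\|.\tag{11}$$

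*Step 3: using accuracy.* For a unit vector $e$ and $\kappa,\lambda>0$, take $h=\lambda e$ and

$$F_e(w)=(e^\top w)_+^2/(\kappa^2+\|w\|^2).$$

This function meets the conditions of Step 2, with $\|\nabla F_e\|\le2/\kappa$. The subgradient inequality gives $T_n^\top(\hat\beta_n-\beta)\le0$ for every minimizer. With $\Delta=\sqrt n(\hat\beta_n-\beta_n)$, this implies $\lambda e^\top T_n\le\|T_n\|\|\Delta\|$. Hence $F_e(T_n)\le\min\{1,\|\Delta\|^2/\lambda^2\}$, and $\limsup_n\mathbb E_{\beta_n}F_e(T_n)\le r^2/\lambda^2$.

Apply (11) and sum over $e=\pm e_l$:

$$\limsup_n\mathbb E\frac{\|T_n\|^2}{\kappa^2+\|T_n\|^2}\le\frac{2pr^2}{\lambda^2}+\frac{4\lambda}\kappa\sum_l\|He_l\|.\tag{12}$$

*Step 4: the mean.* Choose $\lambda$, and then $\kappa$, so that the right side of (12) is below $1/8$. For large $n$, the event $\|T_n\|>\kappa$ then has probability at most $1/4$. The event $T_n\ne\sum_i\bar X(z_i)$ has probability at most $1/2$. By Chebyshev's inequality, $\|\sum_i\bar X(z_i)-n\mathbb E\bar X\|>2$ has probability at most $1/8$.

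Some outcome avoids all three events, so $\|n\mathbb E\bar X\|\le\kappa+2$. Therefore $\mathbb E\phi=\lim_n\sqrt n\,\mathbb E\bar X=0$.

*Step 5: nondegeneracy.* For $q\in\mathbb R^p$, put $\chi_n(q)=\mathbb Ee^{\mathrm iq^\top X}$ and $U_n(q)=n\mathbb E(1-\cos q^\top X)$. For fixed $q$, Step 4 gives

$$\chi_n-1=\mathrm iq^\top\mathbb E\bar X+O(\mathbb E\omega_n)=O(1/n).$$

Hence $|\chi_n|^2=1-2U_n/n+O(n^{-2})$, and $|\chi_n|^n\le e^{-U_n}+o(1)$. Take $q\sim\mathcal N(0,I)$. By dominated convergence,

$$\mathbb Ee^{-\|T_n\|^2/2}=\mathbb E_q\,\chi_n(q)^n\le\mathbb E_q\,e^{-U_n(q)}+o(1).$$

We have $\mathbb E_qU_n=n\mathbb E(1-e^{-\|X\|^2/2})\ge1/6$. Minkowski's inequality gives $(\mathbb E_qU_n^2)^{1/2}\le2n\mathbb E\omega_n=1$. By the Paley–Zygmund inequality, $U_n\ge1/12$ with probability at least $1/144$.

Since $1-e^{-w/2}\le2w/(1+w)$ for $w\ge0$, the left side of (12) with $\kappa=1$ is at least a universal $c_0>0$. Taking $\lambda=2r\sqrt{p/c_0}$ gives $\sum_l\|He_l\|\ge c/(r\sqrt p)$. ∎

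#### 7.4.2 Proof of Lemma 2

Fix $v$, $\xi$ and a sample $z$ at which (9) holds. Let $u=v+\xi$ and $g=\psi(u;z)$. For each $d$-set $D$, define

$$G_D=g^\top(v_D+\xi),\qquad W_D=\operatorname*{Av}_\zeta\|\psi(v-v_D+\zeta;z)\| .$$

The vector $u-\theta=v_D+\xi-\zeta$ has norm at most $\sqrt p$. Averaging (9) over $\zeta$ therefore gives $G_D\ge-\sqrt p\,W_D$.

Let $\mathcal P$ be a partition of $[p]$ into ten $d$-sets. Then $\sum_{D\in\mathcal P}G_D$ equals $Y:=g^\top(v+10\xi)$, which does not depend on $\mathcal P$. Hence

$$|Y|\le A(\mathcal P):=\sum_{D\in\mathcal P}|G_D|\le Y+2\sqrt p\sum_{D\in\mathcal P}W_D .\tag{13}$$

*Choosing the partition.* Call $D$ *admissible* if

$$|D\cap\mathcal M|\le d/4\qquad\text{and}\qquad|x^\top v_D-x^\top v/10|\le4\|x\| .$$

For uniform $D$, the count $|D\cap\mathcal M|$ has mean and variance at most $d/10$. The sum $x^\top v_D$ has mean $x^\top v/10$ and variance at most $\|x\|^2/10$. By Chebyshev's inequality, each condition fails with probability at most $1/160$.

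Choose distinct indices $i$ and $i'$ at which $g_lv_l$ is largest and smallest. Let $\mathcal P$ be a uniform partition, and obtain $\mathcal P'$ from it by exchanging $i$ and $i'$. Then $\mathcal P'$ is also uniform. With probability at least $1-\frac{20}{80}-\frac1{10}>\frac12$, all blocks of both partitions are admissible and $i,i'$ lie in different blocks.

On this event, $g_iv_i-g_{i'}v_{i'}=G_D-G_{D'}$ for some $D\in\mathcal P$ and $D'\in\mathcal P'$. Therefore

$$\|g\|_\infty\le\frac{|g^\top v|}p+(g_iv_i-g_{i'}v_{i'})\le\frac{|Y|+10\|g\|_\infty}p+A(\mathcal P)+A(\mathcal P'),$$

which gives $\|g\|_\infty\le2A(\mathcal P)+2A(\mathcal P')$. Insert (13) and average over $\mathcal P$ conditionally on the event:

$$\|g\|_\infty\le4Y+160\sqrt p\ \operatorname*{Av}_D\big[W_D\,1_{\{D\text{ admissible}\}}\big].\tag{14}$$

*Changing the measure.* Integrate (14) under $P_u$. Unbiasedness gives $\mathbb E_uY=0$. By Cauchy–Schwarz,

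$$\mathbb E_u\big[\|\psi(\theta)\|1_{\{D\text{ admissible}\}}\big]\le\big(\mathbb E_\theta\|\psi(\theta)\|^2\big)^{1/2}\Big(\int1_{\{D\text{ admissible}\}}\frac{f_u^2}{f_\theta}\,d\mu\Big)^{1/2}.$$

It remains to bound the last integral by a universal constant.

Admissibility does not involve $y$. When it holds, the conditional variances $\nu$ under $u$ and $\nu'$ under $\theta$ satisfy $d-2\le\nu\le d+3$ and $\frac34d-2\le\nu'\le d$. Thus $2\nu'-\nu\ge0.49d$. Also $|x^\top(u-\theta)|\le|x^\top v|/10+6\|x\|$. A Gaussian integral now gives

$$\int\frac{f_u^2}{f_\theta}\,dy=\frac{\nu'}{\sqrt{\nu(2\nu'-\nu)}}\exp\Big(\frac{(x^\top(u-\theta))^2}{2\nu'-\nu}\Big)\le2\exp\Big(\frac{(x^\top v)^2}{24.5\,d}+\frac{147\|x\|^2}d\Big).$$

Given $\mathcal M$, the exponent is a quadratic form in at most $10d$ independent standard normals. One eigenvalue is at most $10/24.5+147/d<0.43$, and the others equal $147/d$. The exponential therefore has mean at most $0.14^{-1/2}(1-294/d)^{-5d}\le C$. Averaging over $v$ and $\xi$ completes the proof. ∎

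#### 7.4.3 Proof of Lemma 3

We have $\bar a\le\operatorname{Av}\mathbb E_\theta[\|\psi(\theta)\|\,\|s_\theta\|_1]$. Fix $v$ and $D$. We split the expectation using the following event, which does not depend on $\zeta$:

$$E=\big\{\mathcal M\subset D,\ \ \|x\|\le3\sqrt p,\ \ \|x_{D^c}\|_\infty\ge\tfrac12,\ \ |y-x^\top(v-v_D)|\le3\big\}.$$

*Outside $E$.* If $\mathcal M\not\subset D$, the residual variance under $\theta$ is at least $1/2$. Then (4) gives $\mathbb E_\theta[\|s_\theta\|^2\mid\mathcal M]\le2(p+2)$.

The case $\mathcal M\subset D$ has probability $d/M$, and there $s_\theta=M\eta x$. In this case $E$ holds unless

$$\|x\|>3\sqrt p,\qquad\|x_{D^c}\|_\infty<\tfrac12,\qquad\text{or}\qquad|\eta|>M .$$

These events have conditional probabilities at most $e^{-2p}$, $0.4^{9d}$ and $M^{-2}$. Each is at most $M^{-2}$, because $M\le(10e)^d$. By Cauchy–Schwarz,

$$\mathbb E_\theta[\|s_\theta\|^21_{E^c}]\le2(p+2)+\frac dM\cdot M^2\cdot Cp\cdot\frac{\sqrt3}M\le Cp^2 .$$

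A second application of Cauchy–Schwarz shows that $E^c$ contributes at most $Cp^{3/2}\bar b$.

*Inside $E$.* We use three pointwise bounds.

First, averaging over $\zeta$ spreads out the score. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. On $E$,

$$\|s_\theta\|_1f_\theta=\|x\|_1\,|\varphi'(y-x^\top\theta)|,\qquad\|x\|_1\le3p .$$

Pick $l\notin D$ with $|x_l|\ge1/2$. As $\zeta_l$ runs over $\Gamma$, the argument of $\varphi'$ runs over an arithmetic progression with step at least $\sigma/(4p)$. The sum of a nonnegative unimodal function over a progression is at most its maximum plus its integral divided by the step. The function $|\varphi'|$ is a sum of two such functions, with maxima at most $1/(4\sigma^2)$ and total integral at most $1/\sigma$. Its sum over the progression is therefore at most $(4p+\frac12)M^2$. Dividing by $|\Gamma|=2M+1$, we obtain

$$\operatorname*{Av}_\zeta\big[\|s_\theta\|_1f_\theta\big]\le9p^2M\quad\text{on }E.\tag{15}$$

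Second, monotonicity bounds the field at $\theta$. Let $v'=v-2v_D$, and write $u=v+\xi$ and $u'=v'+\xi$. Choose $\xi$ with $\psi(\theta)^\top\xi=\|\psi(\theta)\|_\infty$. We have $(u-\theta)+(u'-\theta)=2(\xi-\zeta)$ and $\|\zeta\|_1\le\frac12$. So (9) gives

$$\|\psi(\theta)\|_\infty\le2\psi(\theta)^\top(\xi-\zeta)\le\psi(u)^\top(u-\theta)+\psi(u')^\top(u'-\theta)\le p\big(\|\psi(u)\|_\infty+\|\psi(u')\|_\infty\big).$$

Bound the term for the chosen $\xi$ by the sum over all $2p$ choices. For every $\zeta$, this gives

$$\|\psi(\theta)\|\le2p^{5/2}\operatorname*{Av}_\xi\big[\|\psi(u)\|_\infty+\|\psi(u')\|_\infty\big].\tag{16}$$

Third, the samples in $E$ are ordinary at the outer points. On $E$, only one coordinate of $D$ is observed. So for every $\xi$, both $|y-x^\top u|$ and $|y-x^\top u'|$ are at most $3+6\sqrt p$. The conditional variances lie in $[d-2,d+3]$. Hence

$$\min\{f_u,f_{u'}\}\ge c/\sqrt p\quad\text{on }E.\tag{17}$$

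Combining (15), (16) and (17),

$$\operatorname*{Av}_\zeta\int_E\|\psi(\theta)\|\,\|s_\theta\|_1f_\theta\,d\mu\le Cp^5M\operatorname*{Av}_\xi\sum_{w\in\{u,u'\}}\mathbb E_w\big[\|\psi(w)\|_\infty1_{\{\mathcal M\subset D\}}\big].$$

Now average over $v$ and $D$. The pair $(v',D)$ has the same law as $(v,D)$, and each fixed pattern lies in a fraction $d/M$ of the sets $D$. The right side becomes $2Cp^5d\,\Psi\le Cp^6\Psi$. ∎
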